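# Topology Inference: Three Nodes at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bowden and Veitch showed that their algorithm SLTD2 recovers the tree of any agreeable jump independent loss model from the exact distribution of the receiver observations. This note gives a short, self-contained proof. One cancellation handles all the probability, for real and virtual nodes alike. One comparison of three nodes then gives every agreement set explicitly, and correctness is read off from that formula. The same comparison expresses the tree in closed form.

## 1. Multicast Tomography

### Definitions and notation

- $T=(V,L)$ is a finite rooted tree. Its leaves form the receiver set $R$.
- As usual, $T$ is a logical tree: the source $0$ has one child, and every other non-receiver has at least two.
- Node $k$ has father $f(k)$, children $c(k)$ and strict descendants $d(k)$. The receivers at or below $k$ form $R_k$.
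- The *branch point* $b(i,j)$ is the lowest common ancestor of $i$ and $j$.

### Probing

The link into $k$ has state $Z_k\in\{0,1\}$. The arrival of a probe at $k$ is recorded by
$$X_0=1,\qquad X_k=X_{f(k)}Z_k .$$
A *model* $M=(T,f_Z)$ is a tree with a joint law for its link states. It induces a law $f_R(M)$ on $(X_k)_{k\in R}$. Throughout, $\Pr(X_k=1)>0$ for all $k$, so that the ratios below make sense. A ratio with denominator zero is read as $\infty$.

The observable substitute for $X_k$ is $\tilde X_k=\max_{r\in R_k}X_r$. *Shared transmission* and its virtual version are
$$S(i,j)=\frac{\Pr(X_i=1)\Pr(X_j=1)}{\Pr(X_i=X_j=1)},\qquad
\tilde S(i,j)=\frac{\Pr(\tilde X_i=1)\Pr(\tilde X_j=1)}{\Pr(\tilde X_i=\tilde X_j=1)} .$$
The two coincide on receivers.

### Goal

The aim is to prove that SLTD2, given $f_R(M)$ exactly, returns $T$ for every $M$ in the class $\mathcal M_{\rm AJI}$ defined in Section 4. This is the main theorem of [1], and it appears here as Theorem 5.

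## 2. Previously

**Independent links.** With independent link states, $S$ is monotone along the tree, and siblings are found by taking its extreme value [3, 4]. Dependence between siblings can destroy this monotonicity.

**Dependent links.** Bowden and Veitch [1, 2] introduced the model classes and the algorithm used below. The route to the theorem in [1] passes through:

- a product formula for arbitrary sets of nodes, and a resulting formula for $S$;
- lemmas on invisible paths and on the external agreement of siblings;
- two lemmas that recognise sibling sets, and a selection argument;
- the identity $\tilde S=S$ for merged nodes.

None of these is assumed here. Lemma 1 and Proposition 4 contain statements due to them. The economy comes from the direct proof of Lemma 1 and from the formulas of Lemma 2. I know of no proof other than theirs. My comparison is with [1], since I did not have the full text of the journal version [2].

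**Labelled trees.** Reading the shape of three leaves from the pattern "two values equal, the third different" is a known device for symbolic ultrametrics [5, 6]. That setting forbids three different values on a triple, which is what disagreeing siblings produce. Agreeing and disagreeing nodes also correspond to complete and prime nodes in the modular decomposition of 2-structures [7, 8]. No result from either theory is used.

## 3. Jump Independence

**Definition (Jump independent models).** A model lies in $\mathcal M_{\rm JI}$ if, for each $k\notin R$, the vector $X_{c(k)}$ is independent of $X_{V\setminus d(k)}$ conditionally on $X_k=1$.

**Lemma 1 (Cancellation).** *Let $M\in\mathcal M_{\rm JI}$, and let $a,a'$ be distinct siblings. If $i$ is at or below $a$ and $j$ is at or below $a'$, then*
$$\tilde S(i,j)=S(a,a').$$

*Proof.* Take independent vectors $W_k$, $k\notin R$, where $W_k$ has the law of $X_{c(k)}$ given $X_k=1$. Then $X$ can be generated by the rule $X_{c(k)}=X_kW_k$. To see this, reveal the vectors $X_{c(k)}$ one at a time, fathers first. At the turn of $k$, the value $X_k$ is known and nothing in $d(k)$ has been seen. If $X_k=0$, then $X_{c(k)}=0$. If $X_k=1$, jump independence gives $X_{c(k)}$ the law of $W_k$, whatever else has been seen.

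In this representation $\tilde X_i=X_aU$, where $U$ indicates that a probe started at $a$ would reach some member of $R_i$. Likewise $\tilde X_j=X_{a'}U'$. Now $U$, $U'$ and $(X_a,X_{a'})$ are functions of three disjoint families of the $W_k$: those at or below $a$, those at or below $a'$, and those strictly above $a$. They are therefore independent, and
$$\tilde S(i,j)=\frac{\Pr(X_a=1)\,\mathbb EU\cdot\Pr(X_{a'}=1)\,\mathbb EU'}{\Pr(X_a=X_{a'}=1)\,\mathbb EU\,\mathbb EU'}=S(a,a').$$
The cancelled factors are positive because every receiver can be reached. ∎

## 4. Agreeable JI Models

Call a branching node *agreeing* if $S$ takes one value on all pairs of its children. Call it *disagreeing* if it has at least three children and $S$ takes different values on different pairs. Binary nodes thus count as agreeing.

**Definition (Agreeable JI models).** A model in $\mathcal M_{\rm JI}$ lies in $\mathcal M_{\rm AJI}$ if:

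1. *(Internal consistency.)* Every branching node is agreeing or disagreeing.
2. *(No invisible paths.)* $S(g_1,g_2)\ne S(h_1,h_2)$ whenever $g_1,g_2$ are distinct children of a node $g$, and $h_1,h_2$ are distinct children of a node $h$ at or below $g_1$.

In [1], invisibility is written using $\rho_D$, the probability that all members of a set $D$ of siblings are reached given that their father is:
$$\frac{\rho_{g_1}\rho_{g_2}}{\rho_{g_1,g_2}}=\Big(\prod_{i\in g\to h}\rho_i\Big)\frac{\rho_{h_1}\rho_{h_2}}{\rho_{h_1,h_2}} .$$
The product equals $\Pr(X_h=1)/\Pr(X_g=1)$. Multiplying by $\Pr(X_g=1)$ turns the equation into $S(g_1,g_2)=S(h_1,h_2)$, so the class is the same.

## 5. Seeking Certain Paternity

### Working sets

A *cut* is a set $B\subseteq V\setminus\{0\}$ that meets every source-to-receiver path exactly once. For example, $R$ is a cut. Write $B_v$ for the members of $B$ at or below $v$.

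Call $v\neq0$ *pending* if it is strictly above a member of $B$, and *ready* if $c(v)\subseteq B$. Each child of a pending node is either in $B$ or pending. This gives two facts.

- **(F1)** If $v$ is pending, the sets $B_a$, $a\in c(v)$, are nonempty and partition $B_v$. In particular $|B_v|\ge|c(v)|\ge2$.
- **(F2)** Every pending node has a ready node at or below it, namely any lowest pending one.

The *agreement set* of distinct $i,j\in B$ is
$$A_{i,j}=\{k\in B\setminus\{i,j\}:\tilde S(i,k)=\tilde S(j,k)\}.$$

### Three nodes at a time

**Lemma 2 (Agreement sets in closed form).** *Let $M\in\mathcal M_{\rm AJI}$, let $B$ be a cut, and let $i,j\in B$ be distinct. Put $b=b(i,j)$, and let $a,a'$ be the children of $b$ leading to $i,j$. Then for $k\in B\setminus\{i,j\}$,*
$$k\notin B_b\iff \tilde S(i,k)=\tilde S(j,k)\ne\tilde S(i,j). \tag{1}$$
*Moreover,*
$$B\setminus A_{i,j}=\begin{cases}B_a\cup B_{a'}&\text{if $b$ is agreeing,}\\ B_b&\text{if $b$ is disagreeing.}\end{cases}\tag{2}$$

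*Proof.* There are three possible positions for $k$.

- *Outside $B_b$.* The node $g=b(i,k)$ is strictly above $b$. So $b$ is at or below one child $g_1$ of $g$, and $k$ is at or below another, $g_2$. Lemma 1 and the absence of invisible paths give
$$\tilde S(i,k)=\tilde S(j,k)=S(g_1,g_2)\ne S(a,a')=\tilde S(i,j).$$
- *In $B_a$ or $B_{a'}$.* By symmetry, take $k\in B_a$. Then $j\notin B_{b(i,k)}$. The first case, applied to the pair $i,k$, gives $\tilde S(i,j)=\tilde S(j,k)\ne\tilde S(i,k)$. Hence $k\notin A_{i,j}$.
- *In $B_{a''}$ for a third child $a''$ of $b$.* By Lemma 1, the three values are $S(a,a')$, $S(a,a'')$ and $S(a',a'')$. They are all equal if $b$ is agreeing, and all different if $b$ is disagreeing.

Both formulas follow from this list. ∎

Identifiability needs nothing more.

**Corollary 3 (The tree in closed form).** *For $M\in\mathcal M_{\rm AJI}$ and distinct receivers $i,j$,*
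$$R_{b(i,j)}=R\setminus\{k\in R\setminus\{i,j\}:S(i,k)=S(j,k)\ne S(i,j)\}. \tag{3}$$
*Consequently, two models in $\mathcal M_{\rm AJI}$ with the same $f_R$ have the same tree.*

*Proof.* Equation (3) is (1) with $B=R$. Every branching node is the branch point of two receivers, so (3) and the singletons list all the sets $R_v$, $v\ne0$. Ordered by inclusion, these sets form $T$ without its source. ∎

### Finding complete sibling sets

**Definition (Candidate sets [1]).** Let $D\subseteq B$.

- $D$ is an *externally-agreeing set* (EAS) if $|D|\ge3$ and $A_{i,j}=B\setminus D$ for all distinct $i,j\in D$.
- $D$ is an *all-agreeing set* (AAS) if $|D|\ge2$ and $A_{i,j}=B\setminus\{i,j\}$ for all distinct $i,j\in D$. A *MAAS* is an AAS that is maximal under inclusion.

A set is *complete* if it equals $c(v)$ for some $v$. Say that a MAAS $D'$ *tests below* a different MAAS $D$ if $\tilde S(i,k)=\tilde S(i,j)$ for some distinct $i,j\in D$ and some $k\in D'$.

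**Proposition 4 (Certain paternity).** *Let $M\in\mathcal M_{\rm AJI}$, and let $B$ be a cut with $|B|\ge2$.*

*(a) The EASes are the sets $c(v)$ with $v$ ready and disagreeing.*

*(b) The MAASes are the sets $c(v)\cap B$ of size at least two with $v$ agreeing.*

*(c) Suppose there is no EAS. Then a complete MAAS exists, and a MAAS is complete exactly when no other MAAS tests below it.*

*Proof.* For a pair $i,j$, keep the notation $b,a,a'$ of Lemma 2.

(a) By (2), each listed set is an EAS. Conversely, let $i,j$ be distinct members of an EAS $D$. By (2), $D\supseteq B_a\cup B_{a'}$. A second member $i'$ of $B_a$ would give $j\in A_{i,i'}=B\setminus D$ by (1), which is false. So $a=i$ by (F1), and likewise $a'=j$. Thus all members of $D$ are children of one node $b$. Since $|D|\ge3$, the second case of (2) applies, so $b$ is disagreeing and $D=B_b$. By (F1), $D=c(b)$.

(b) By (2) and (F1), $B\setminus A_{i,j}=\{i,j\}$ holds exactly when $i,j$ are children of an agreeing node. The maximal sets in which all pairs have this property are the listed ones.

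(c) By (a) and (b), the children of every ready node now form a complete MAAS. A ready node exists by (F2).

Let $D\ne D'$ be MAASes with fathers $v\ne v'$. For distinct $i,j\in D$ and $k\in D'$, we have $k\in A_{i,j}$. So (1) says that $\tilde S(i,k)=\tilde S(i,j)$ exactly when $k\in B_v$. Hence $D'$ tests below $D$ exactly when $v'$ is strictly below $v$.

If $D$ is complete, then $B_v=D$ and there is no such $D'$. Otherwise $v$ has a pending child. Then (F2) gives a ready node strictly below $v$, and its children form such a $D'$. ∎

## 6. SLTD2

**Algorithm.** The input is $f_R$. Start with $B=R$ and $\tilde X_r=X_r$ for $r\in R$. While $|B|>1$:

1. Compute $\tilde S$ and the agreement sets on $B$.
2. If an EAS exists, let $J$ be any EAS. Otherwise let $J$ be any MAAS such that no other MAAS tests below it.
3. Give $J$ a new father $v$, put $\tilde X_v=\max_{j\in J}\tilde X_j$, and replace $J$ by $v$ in $B$.

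Finally, attach the remaining node to a source $0$.

When there is no EAS, [1] asks for a MAAS that is a sibling set, and leaves the test implicit. By Proposition 4(c), step 2 allows precisely those MAASes. The theorem therefore covers every way of making that selection.

**Theorem 5 (SLTD2 is correct on $\mathcal M_{\rm AJI}$).** *Let $M=(T,f_Z)\in\mathcal M_{\rm AJI}$. Given $f_R(M)$, SLTD2 returns $T$, up to the names of internal nodes, whichever choices it makes in step 2.*

*Proof.* We show by induction that $B$ is a cut of $T$, and that the forest built so far is the part of $T$ at or below $B$. This holds initially.

While it holds, the algorithm's variables $\tilde X_v$ are those of Section 1. If $|B|>1$, Proposition 4 shows that step 2 has a choice available, and that every choice is $c(v)$ for a ready node $v$. Replacing $c(v)$ by $v$ preserves the claim and reduces $|B|$.

The loop therefore ends with $|B|=1$. By (F1), the remaining node is the child of the source, so the output is $T$. ∎

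## 7. AJIE Models

The class $\mathcal M_{\rm AJIE}$ consists of the models that share both their tree and their receiver law with some member of $\mathcal M_{\rm AJI}$.

**Corollary 6 (SLTD2 is correct on $\mathcal M_{\rm AJIE}$).** *Given $f_R(M)$ for $M\in\mathcal M_{\rm AJIE}$, SLTD2 returns the tree of $M$.*

*Proof.* The algorithm reads only $f_R(M)$. Apply Theorem 5 to the corresponding member of $\mathcal M_{\rm AJI}$. ∎

## 8. Infinite Data Summary

**Previous work**

- The classes $\mathcal M_{\rm JI}$, $\mathcal M_{\rm AJI}$ and $\mathcal M_{\rm AJIE}$, the algorithm SLTD2 and its correctness theorem are due to Bowden and Veitch.

**This note**

- Lemma 1 replaces the product formula, the formula for $S$ and the separate treatment of virtual nodes.
- The three cases of Lemma 2 are the only place where agreeability is analysed.
- Formula (1) alone gives identifiability. Formulas (1) and (2) give correctness of SLTD2 on all of $\mathcal M_{\rm AJI}$ and $\mathcal M_{\rm AJIE}$.
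- All statements concern the exact receiver law. Nothing is claimed about finite data.
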